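# Reserving Ahead in Fresh Multiple Access: A Sharp Threshold for the Length of the Transmission Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservation-based random access can be modeled as a tandem of a reservation queue and a transmission queue. Hui, Wei, and Chen observed numerically that a longer transmission queue slows the growth of the peak age of incorrect information (AoII) with the number of nodes $M$. We determine how long this queue must be. We assume Aloha reservations with known backlog, buffers that keep only the freshest packet, data packets of $c\ge3$ slots, and dynamic allocation of whole slots. For every total arrival rate $\lambda$ strictly between $1/(c+e)$ and a second threshold $\lambda_1$, there is a critical fraction $\kappa_c>0$. If the queue holds a fixed fraction of the nodes below $\kappa_c$, the minimum average peak AoII over all allocation policies is $(c+e-1/\lambda+o(1))M$, as it is when no reservation may wait. For a fixed fraction above $\kappa_c$, the minimum stays bounded. The critical fraction is the crossing point of two large deviation exponents, for the onset of congestion and for the recovery from it. A simple priority policy attains both regimes. Below $1/(c+e)$ and above $\lambda_1$, the queue length does not affect the order of the minimum.

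## I. Introduction

Monitoring and control over wireless networks require the receiver to hold current information about many sources. The age of information measures how old this information is [2], and the AoII measures how long it has been incorrect [3]. When updates are sporadic and data packets are long, a node commonly contends with a short reservation signal and then sends its packet without contention.

Hui, Wei, and Chen [1] described such protocols by a tandem queue. Contending nodes wait in a reservation queue, and successful nodes wait in a transmission queue of limited length. In their dynamic allocation (XD) scheme, the receiver decides which queue uses the channel. Their experiments, run without packet eviction, show the peak AoII growing with $M$ when no reservation may wait and leveling off when the transmission queue is unconstrained. This suggests a question that, to our knowledge, has not been studied: *how many outstanding reservations must be allowed for the peak AoII to remain bounded as $M$ grows?*

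Reserving ahead helps because Aloha is most efficient with few contenders. One contender succeeds at once, whereas a large group needs about $e$ slots per success. By interrupting data to clear contenders early, the receiver can carry more than the saturation throughput $\lambda_0=1/(c+e)$. However, a burst eventually fills the transmission queue. Contenders then accumulate, the throughput falls to $\lambda_0$, and a fraction $\rho=1-\lambda_0/\lambda$ of the nodes becomes backlogged.

One might expect a slowly growing queue to suffice, since it makes such bursts rare. One might instead expect that $\rho M$ places are needed to absorb the congested backlog. We show that the answer lies strictly between these two.

We study the XD scheme with freshest-packet buffers, known backlog, whole-slot allocation, and $c\ge3$. Let $N$ be the number of nodes that may hold a reservation. Our contributions are the following.

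1) We identify the load interval $(\lambda_0,\lambda_1)$ in which $N$ matters. For every $N$, the minimum average peak AoII is $O(1)$ when $\lambda<\lambda_0$ and $\Theta(M)$ when $\lambda>\lambda_1$.

2) Inside this interval, we prove a sharp threshold at $N=\kappa_cM$, with $0<\kappa_c<\rho$. At any fixed ratio $N/M$ below $\kappa_c$, reserving ahead does not even improve the leading constant. At any fixed ratio above it, the average peak AoII is bounded.

3) We characterize $\kappa_c$ by a one-dimensional equation. The converse covers every allocation policy, and giving priority to reservations attains the threshold.

4) We show that $\kappa_c=\Theta(\rho^2)$ as $\lambda\downarrow\lambda_0$. Thus the queue can be much shorter than the backlog that it prevents.

Section II reviews related work, and Section III gives the model. Section IV states the results, and Sections V–VII prove the threshold. Section VIII evaluates an example, and Section IX concludes.

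## II. Related Work

The value $1/(c+e)$ is the classical throughput of reservation by slotted Aloha [4, Ch. 4]. It also appears in the mean-field analysis of [1], which assumes that no reservation waits. For longer transmission queues, [1] solves a Markov decision process numerically at fixed $M$. Wang and Chen [5] analyzed the age of information of framed Aloha with reservation and data slots. Their reservations expire at the end of each frame, so they do not accumulate.

Bistability of Aloha goes back to Carleial and Hellman [6] and to Kleinrock and Lam [7]. The time to saturation was studied in [8], [9]. Yavascan and Uysal [10] determined which of two equilibria dominates in Aloha with an age threshold, and Combes, Mathieu, and Bonald [11] recently analyzed metastability of exponential backoff. In these works the effect comes from the access rule. Here the access probability is already matched to the backlog, and bistability comes from blocking between the two queues. Moreover, the transition times must be optimized over all allocation policies.

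We use several established ideas. Comparing escape exponents to select an equilibrium is the method of Freidlin and Wentzell [12]. Atar, Dupuis, and Shwartz [13] solved an overflow control problem for tandem queues with separate servers and constant rates. Our test functions follow their Hamilton–Jacobi viewpoint, with corrections for a nearly empty reservation queue. The distinction between overflow through many short busy periods and through one long excursion appears in Foley and McDonald [14]. Lemma 2 is the binomial-moment calculation of Palm and Takács [15]. The new ingredients are the bounds that hold for every policy, Lemmas 4 and 6, and their agreement with the bounds for one priority policy.

## III. System Model

Time is slotted. A reservation signal occupies one slot, and a data packet occupies $c$ slots, where $c\ge3$ is an integer. Each of $M$ nodes is idle or active. A node that is idle at the start of a slot becomes active at its end with probability
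$$p=1-e^{-\mu},\qquad \mu=\lambda/M,$$
independently of everything else. We call this an arrival. Equivalently, idle periods are timed by independent exponential clocks of rate $\mu$, rounded up to whole slots.

An active node keeps only its freshest packet. It stays in the reservation queue until it makes a successful reservation, called a grant. It then stays in a first-come-first-served transmission queue until it has received $c$ data slots, which need not be consecutive. At that point it departs, its AoII is reset to zero, and it becomes idle.

The state is $(x,w)$, where $x$ is the length of the reservation queue and $w$ is the number of data slots owed. Thus $y=\lceil w/c\rceil$ nodes hold a grant, and $n=x+y$ nodes are active. We require $y\le N$, where $1\le N\le M$. Since $y$ includes the node in transmission, $N=1$ is the case $N_2=0$ of [1].

As in [1], the backlog is known and each contender transmits with probability $1/x$. The success probabilities are
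$$\gamma_1=1,\qquad \gamma_x=(1-1/x)^{x-1}\downarrow\gamma:=1/e .$$
In each slot the receiver chooses one of three actions:

- $\mathsf R$, a reservation slot, allowed when $x\ge1$ and $y<N$;
- $\mathsf D$, a data slot, allowed when $w\ge1$;
- $\mathsf S$, a silent slot, always allowed.

The optimal allocations computed in [1] also give whole slots to one queue; here this is an assumption. The next state is
$$(x+A-B,\ w+cB-\mathbf 1_{\mathsf D}),\tag{1}$$
where $A\sim\mathrm{Bin}(M-n,p)$. Under $\mathsf R$, the variable $B$ is an independent Bernoulli variable with mean $\gamma_x$. Otherwise $B=0$.

The peak AoII of an update is the length of the corresponding active period. Let $\bar n$ be the long-run average of $n$. The throughput is $\nu=p(M-\bar n)$, and Little's law gives the average peak AoII
$$\ell=\frac{\bar n}{\nu}=\frac M\nu-\frac1p.\tag{2}$$
Let $\ell^*$ be its minimum over all causal policies. This amounts to minimizing $\bar n$ in a finite Markov decision process, so a stationary deterministic policy is optimal [16]. Lower bounds therefore need only be proved for the stationary law on a recurrent class of such a policy. Under this law, flow balance gives
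$$\nu=\mathbb E[\gamma_x\mathbf 1_{\mathsf R}],\qquad \mathbb P(\mathsf D)=c\nu.\tag{3}$$

The *reservation-first* (RF) policy uses $\mathsf R$ whenever it is allowed, and otherwise uses $\mathsf D$ if possible. Under RF, the state $(0,0)$ is accessible from every state, and (3) gives
$$\mathbb P(n>0)=\mathbb P(\mathsf R)+\mathbb P(\mathsf D)\le(c+e)\nu.\tag{4}$$

Throughout, $c$ and $\lambda$ are fixed as $M\to\infty$. Constants $C$ and terms $o(1)$ are uniform in $N$, the state, and the policy.

## IV. Critical Queue Length for Massive Users

### A. Two Load Thresholds

For $0<a<\gamma$, the *open queue* of rate $a$ is a reservation queue with Poisson$(a)$ arrivals per slot that uses every slot in which it is nonempty. Start it empty, and let $T_a\ge1$ be its first return time to zero. Let $K_a$ be the number of grants in this cycle, which equals the number of arrivals.

We repeatedly use the following coupling. Let an attempt succeed when a uniform variable falls below its success probability, and drive two queues by the same uniforms. Since $\gamma_x$ decreases in $x$, fewer arrivals or larger success probabilities can only lower the queue length. They therefore shorten the cycle and reduce its number of arrivals.

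Comparison with the constant success probability $\gamma$ shows that $T_a$ and $K_a$ have exponential tails and that $\mathbb EK_a<a/(1-ea)$. The coupling and dominated convergence also show that $\mathbb EK_a$ is continuous and strictly increasing.

Each cycle leaves one slot free and creates $cK_a$ slots of data. We accordingly define $\lambda_0$ and $\lambda_1$ by
$$\lambda_0=\frac1{c+e},\qquad c\,\mathbb EK_{\lambda_1}=1.\tag{5}$$

Let $\sigma$ be geometric on $\{1,2,\dots\}$ with parameter $\gamma$, and put
$$L(s)=\log\mathbb Ee^{s\sigma}=-\log\big(1-e(1-e^{-s})\big),$$
$$\psi_a(s)=\log(1+s/a)-L(s),\qquad \bar s=\frac{\gamma-\lambda_0}{2-\gamma}.$$
The function $\psi_a$ is strictly concave. For $s>0$, both $\psi_a(s)$ and $\psi_a'(s)$ strictly decrease in $a$. For independent $A\sim\mathrm{Poisson}(a)$ and $B\sim\mathrm{Bernoulli}(\gamma)$,
$$\mathbb E(1+s/a)^A=e^s,\qquad \mathbb Ee^{-L(s)B}=e^{-s}.\tag{6}$$
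Hence $(1+s/a)^Ae^{-L(s)B}$ is a probability density. Under it, $A$ has mean $a+s$ and $B$ has mean $1/L'(s)=1-(1-\gamma)e^s$.

**Lemma 1.** *Equation (5) has a unique solution $\lambda_1\in(\lambda_0,\gamma)$. For $a\in[\lambda_0,\lambda_1]$ and $0<s\le\bar s$,*
$$0<\psi_a(s)\le cs,\qquad \psi_a'(\bar s)<0.$$

The proof is in Appendix A. It is the source of the restriction $c\ge3$.

### B. Two Exponents

Assume $\lambda_0<\lambda<\lambda_1$. Put $\rho=1-\lambda_0/\lambda$ and $a(z)=\lambda(1-z)$. Thus $a(z)$ is the arrival rate when a fraction $z$ of the nodes is active, and $a(\rho)=\lambda_0$. For $0<a<\lambda_1$, let
$$q(a)=\max\{\theta\ge0:\ \mathbb Ee^{\theta(K_a-1/c)}\le1\}.$$
This number is positive, finite, and nonincreasing in $a$. By strict convexity, the expectation is below one for $0<\theta<q(a)$.

For $0\le u\le v\le\rho$, define
$$Q(u,v)=\int_u^vq(a(z))\,dz,\qquad J(u,v)=\max_{0\le s\le\bar s}\int_u^v\psi_{a(z)}(s)\,dz.$$
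These describe the cost of raising $y/M$ from $u$ to $v$ through many short cycles and through one long cycle, respectively. The *onset exponent* is
$$U(\kappa)=\inf\sum_i\min\{Q(u_{i-1},u_i),\,J(u_{i-1},u_i)\},\tag{7}$$
where the infimum is over finite partitions $0=u_0<\dots<u_r=\kappa$, and $U(0)=0$.

By Lemma 1, $Q$ and $J$ increase when the interval is enlarged or moved to the right. Both are at least $q_0(v-u)$, where $q_0=\min\{q(\lambda),\max_s\psi_\lambda(s)\}>0$. Consequently,
$$U(\kappa)\ge q_0\kappa,\qquad 0\le U(v)-U(u)\le\min\{Q(u,v),J(u,v)\}.\tag{8}$$
In particular, $U$ is continuous.

Next, let $\chi(s)=1/\mathbb Ee^{-s(c+\sigma)}=e^{cs}\big(1+e(e^s-1)\big)$. The *recovery exponent* is
$$V(\kappa)=\int_0^{1-\kappa}\log^+\!\left[\frac{(1-\kappa-z)(\chi(\lambda z)-1)}{z}\right]dz.\tag{9}$$
The bracket exceeds one exactly when $1/\chi(\lambda z)<1-z/(1-\kappa)$. The function $1/\chi$ is strictly convex, with slope $-(c+e)$ at zero. Hence this happens on an interval $(0,z_\kappa)$ with $z_\kappa<1-\kappa$, and the interval is nonempty exactly when $\kappa<\rho$.

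Thus $V$ is continuous and strictly decreasing on $[0,\rho]$, with $V(\rho)=0$. There is therefore a unique $\kappa_c\in(0,\rho)$ such that
$$U(\kappa_c)=V(\kappa_c).\tag{10}$$

### C. The Threshold

**Theorem 1.** *In the model of Section III, let $c\ge3$, $\lambda_0<\lambda<\lambda_1$, and $N=N(M)$.*

*(a) If $\limsup N/M<\kappa_c$, then $\ell^*/M\to c+e-1/\lambda>0$.*

*(b) If $\liminf N/M>\kappa_c$, then $\ell^*=O(1)$.*

*Both conclusions also hold for the average peak AoII of RF.*

The following two results are proved in Appendix B.

**Proposition 1.** *Uniformly in $1\le N\le M$, we have $\ell^*=O(1)$ if $0<\lambda<\lambda_0$, and $\ell^*=\Theta(M)$ if $\lambda>\lambda_1$.*

**Proposition 2.** *For fixed $c\ge3$, we have $\kappa_c=\Theta(\rho^2)$ as $\lambda\downarrow\lambda_0$.*

In Sections V–VII we assume $\lambda_0<\lambda<\lambda_1$ and $0<\kappa<\rho$.

## V. Infinite-Server Model for Recovery from Congestion

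During congestion, the idle nodes behave like an infinite-server queue fed by departures. Let $\sigma_1,\sigma_2,\dots$ be independent geometric variables with parameter $\gamma'\in[\gamma,1]$, and consider the chain
$$I_{j+1}\sim\mathrm{Bin}\big(I_j+1,\ e^{-\mu(c+\sigma_{j+1})}\big).\tag{11}$$
It moves up by at most one per step. Let $H_m$ be its mean passage time from $m$ to $m+1$. Let $V_{\gamma'}$ denote (9) with parameter $\gamma'$ in the law of $\sigma$. By dominated convergence, $V_{\gamma'}(\kappa)\to V(\kappa)$ as $\gamma'\downarrow\gamma$.

**Lemma 2.** *$H_m$ increases in $m$. If $m/M\to1-\kappa$, then $M^{-1}\log H_m\to V_{\gamma'}(\kappa)$.*

*Proof.* Write $\chi_r=\chi(r\mu)$, computed with parameter $\gamma'$. For $r\ge1$,
$$\mathbb E\left[\binom{I_{j+1}}r\,\Big|\,I_j=m\right]=\frac1{\chi_r}\left[\binom mr+\binom m{r-1}\right].$$
Put $b_r=\chi_r\prod_{i=1}^{r-1}(\chi_i-1)$. Then $b_1/\chi_1=1$ and $b_{r+1}/\chi_{r+1}=b_r(1-1/\chi_r)$. It follows that $\sum_{r\ge1}b_r\binom{I_j}r$ has drift exactly one. Optional stopping gives
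$$H_m=\sum_{r=0}^mb_{r+1}\binom mr=\sum_{r=0}^m\chi_{r+1}\prod_{i=1}^r\frac{(m-i+1)(\chi_i-1)}i,$$
which increases in $m$.

The factors $\chi_{r+1}$ lie in $[1,C]$. The $i$th factor of the product equals the bracket in (9) at $z=i/M$, up to a uniform $o(1)$. Replacing each logarithm by its positive part gives the upper bound through a Riemann sum. The term with $r=\lfloor z_\kappa M\rfloor$ gives the lower bound, where $z_\kappa$ is computed with $\gamma'$ and may be zero. ∎

**Lemma 3.** *If $N\ge\kappa M$, then under RF the mean time to reach $x=0$ from any state is at most $e^{M(V(\kappa)+o(1))}$.*

*Proof.* Stop when $x=0$. In mean time at most $eN+c$, either we have stopped or a departure has left $w=c(N-1)$. From then on, each period between departures consists of the attempts for one grant followed by $c$ data slots. Since $\gamma_x\ge\gamma$, the $j$th period lasts at most $c+\sigma_j$, for independent geometric variables $\sigma_j$ with parameter $\gamma$.

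At each departure, count the earlier departures whose clocks exceed the sum of the bounds $c+\sigma_l$ over the intervening periods. This count is the chain (11), started at zero. The counted nodes are distinct and still idle. The departing node and the $N-1$ grant holders are also outside the reservation queue, so $x\le M-N-I_j$.

We have therefore stopped by the time the chain reaches $M-N$. By Wald's identity, the mean time is at most
$$eN+c+(c+e)\sum_{m<M-N}H_m .$$
Lemma 2 completes the proof. ∎

The next lemma shows that no policy recovers faster on the exponential scale.

**Lemma 4.** *Fix an integer $k\ge1$, and let $N=\lceil\kappa M\rceil$. Under every policy, from every state with $n\ge N+k+1$, the mean time $\tau$ to reach $x<k$ is at least $e^{M(V_{\gamma_k}(\kappa)-o(1))}$.*

*Proof.* Let $n_0$ be the initial value of $n$. Number the grants in order, beginning with the initial holders, so that grant $i$ leads to departure $i$. Give each future grant its own sequence of uniforms. Give each departure and each initially idle node its own exponential clock.

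Up to $\tau$, attempts succeed with probability at most $\gamma_k$. Hence grant $N+j$, if made by time $\tau$, uses at least $\sigma_j$ attempts. Here the $\sigma_j$ are independent geometric variables with parameter $\gamma_k$, independent of the clocks. Since $\mathsf R$ requires $y<N$, all these attempts occur after departure $j$.

Suppose that grant $N+j$, with $j\ge1$, is made at time $t\le\tau$. For $i\le j$, the interval from departure $i$ to time $t$ contains the attempts for grants $N+i+1,\dots,N+j$. It also contains the data slots for departures $i+1,\dots,j$. Its length is therefore at least
$$d_{ij}=\sum_{l=i+1}^j(c+\sigma_l).$$
Let $I_j$ count the initial clocks exceeding $d_{1j}$, together with the departures $i<j$ whose clocks exceed $d_{ij}$. This is the chain (11), with $I_1=M-n_0$. It does not depend on the policy.

A node outside the reservation queue at time $t$ has either been idle from the start or has not returned since its latest grant. It is counted in $I_j$ unless that grant is one of $j,\dots,N+j$. Hence
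$$x_t\ge M-N-1-I_j.$$
Before grant $N+1$ we have $x\ge n_0-N>k$, and $x$ decreases only at grants. To reach $x<k$, the chain must therefore climb from $I_1\le M-N-k-1$ to $M-N-k$. Each step takes at least one slot, so $\mathbb E\tau\ge H_{M-N-k-1}$. Now apply Lemma 2. ∎

## VI. Martingale Bounds for the Onset of Congestion

### A. The Reservation-First Policy

Under RF, a *round* starts in a state $(0,w)$ and ends at the next time with $x=0$. Unless $y$ reaches $N$, it consists of one data or silent slot followed by reservation slots.

**Lemma 5.** *Let $N\ge\kappa M+1$. Under RF started from $(0,0)$, the probability of reaching $y=N$ before returning to $(0,0)$ is at most $e^{-M(U(\kappa)-o(1))}$.*

*Proof.* The event $y=N$ requires $w\ge c\kappa M$. We may thus remove the constraint and bound the probability of reaching this level. Consider a round started from $(0,w)$ with $w<c\kappa M$. Put $z=(w-1)^+/(cM)$, and let $K$ be its number of grants. The round ends with $w/(cM)=z+K/M$.

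*Step 1: long rounds.* Put $m_0=M-\lceil zM\rceil$. For $0\le s\le\bar s$, let
$$\Gamma(i)=\prod_{l=0}^{i-1}\left(1+\frac{s}{\mu(m_0-l)}\right).$$
After $i$ arrivals in the round, the remaining clocks ring at total rate at most $\mu(m_0-i)$. Each slot therefore multiplies $\Gamma(\text{arrivals})$ by at most $e^s$ in conditional mean.

By (6) and $\gamma_x\ge\gamma$, the process $\Gamma(\text{arrivals})\,e^{-L(s)\cdot\text{grants}}$ is a supermartingale after the first slot, with mean at most $e^s$. At the $j$th grant there have been at least $j$ arrivals, so $\mathbb P(K\ge j)\le e^{s+jL(s)}/\Gamma(j)$. Comparing the monotone sum $\log\Gamma(j)$ with its integral and optimizing over $s$ gives
$$\mathbb P(z+K/M\ge v)\le Ce^{-MJ(z,v)},\qquad z\le v\le\kappa.\tag{12}$$

*Step 2: a smooth potential.* For small $\varepsilon,\delta>0$, define on $[0,\rho]$
$$g(z)=\frac{1-2\varepsilon}{\delta}\int_0^\delta U\big((z-t)^+\big)\,dt+\varepsilon q_0z.$$
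This function is continuously differentiable, and $g(0)=0$. By (8) and the monotonicity of $q$ and $J$,
$$0<g'(z)<q(a(z)),\qquad g(v)-g(u)\le(1-\varepsilon)J(u,v).$$
Let $z'=\min\{z+K/M,\kappa\}$ and $Y=e^{M(g(z')-g(z))}$. Summing (12) over the possible values $v$ of $z'$ gives
$$\mathbb EY^{1+\varepsilon}\le C\sum_ve^{-\varepsilon^2q_0M(v-z)}\le C.\tag{13}$$

*Step 3: the drift over one round.* We claim that, for large $M$ and all $1\le w<c\kappa M$,
$$\mathbb E\exp\{M[g(z')-g(w/(cM))]\}\le1.\tag{14}$$
Otherwise, take a sequence of counterexamples with $M\to\infty$ and $z\to z_\infty$. The binomial arrivals converge to Poisson arrivals, so $K$ converges in law to $K_{a(z_\infty)}$.

Put $\theta=g'(z_\infty)$. On $\{K=j\}$, the variable in (14) is at most $e^{\theta(j-1/c)}+o(1)$. It is also at most $Y$, so it is uniformly integrable by (13). Its limiting mean is thus at most $\mathbb Ee^{\theta(K_{a(z_\infty)}-1/c)}<1$, a contradiction.

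By (14), $\exp\{Mg(\min\{w/(cM),\kappa\})\}$ is a supermartingale along the ends of rounds, until $w=0$ or $w\ge c\kappa M$. By (13), its mean after the first round is at most $C$. The required probability is therefore at most $Ce^{-Mg(\kappa)}$. Finally, $g(\kappa)\to U(\kappa)$ as $\varepsilon,\delta\to0$. ∎

### B. Arbitrary Policies

A general policy may serve data in the middle of a burst, or stay silent so that fewer nodes are idle. We show that neither improves the onset exponent.

Call a slot *forced* if $A\ge2$. A forced slot increases both $x$ and $n$ by at least one, whatever the action. While $n\le\rho M$, its conditional probability is at least a constant $b>0$ for large $M$.

**Lemma 6.** *Let $0\le u<v<\rho$. For every $N$ and every policy, from every state with $n\ge uM$, the probability of reaching $n\ge vM$ within $2M^2$ slots is at least*
$$\exp\big\{-M\big[\min\{J(u,v),\ (v-u)q(a(v))\}+o(1)\big]\big\}.$$

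*Proof.* We prove the bound with each of the following exponents $\Lambda$:

- Case A: $\Lambda=J(u,v)$.
- Case B: $\Lambda=(v-u)\theta$, for any $\theta$ with $q(a(v))<\theta<\max_s\psi_{a(v)}(s)$.

This suffices, because $J(u,v)\le(v-u)q(a(v))$ when no such $\theta$ exists.

*Step 1: the macroscopic potential.* In Case A, put $\alpha(z)=a(z)$ and $s_1=\bar s$. In Case B, let $\alpha$ be the constant $a(v)$, and let $s_1$ be the smaller root of $\psi_\alpha(s)=\theta$. Fix small $\varepsilon,\delta>0$ and $s_0\in(0,s_1)$. Use the coordinates
$$\xi=\frac{x+w/c}{M},\qquad \eta=\frac{w}{cM},$$
so that $n-1<M\xi\le n$. Define
$$W(\xi,\eta)=\max_{s_0\le s\le s_1}\left\{\int_{\min\{\xi,v\}}^v\log\Big(1+\frac{s}{\alpha(z)}\Big)dz-(v-\eta)L(s)\right\}.$$
For $\xi,\eta<v$, the objective is strictly concave in $s$. Its maximizer $s=s(\xi,\eta)$ is therefore unique and continuous. By the envelope theorem, $W$ is continuously differentiable there, with
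$$\partial_\xi W=-\log(1+s/\alpha(\xi)),\qquad \partial_\eta W=L(s).\tag{15}$$
Moreover,
$$W\ge-L(s_0)\ \text{ if }\eta\le v,\qquad W(\xi,\eta)\le W(\xi,\xi)\le\Lambda\ \text{ if }\eta\le\xi,\ u\le\xi\le v.\tag{16}$$

*Step 2: the correction for small $x$.* We next choose a factor $h(x)$ that accounts for the larger success probabilities near $x=0$.

In Case A, $s=s(\xi,\xi)$ maximizes $\int_\xi^v\psi_{a(z)}(s)\,dz$. The derivative of this integral is negative at $\bar s$, so it is nonpositive at the maximizer. Since $\psi'_{a(z)}(s)$ strictly increases in $z$, we get $\psi'_{a(\xi)}(s)<0$. By compactness, there is $d\ge1$ such that
$$a(\xi)+s-1/L'(s)\ge1/d\qquad\text{for }s=s(\xi,\xi),\ 0\le\xi\le v-\delta.\tag{17}$$
Set $h(x)=((x-1)^+)^d$.

In Case B, start the open queue of rate $\alpha$ at $x$, and let $f(x)$ be the mean of $e^{\theta\cdot\text{grants}}$ up to the time it empties. The queue moves down by at most one, so $f(x)=\zeta_1\cdots\zeta_x$, where $\zeta_j$ corresponds to the passage from $j$ to $j-1$. By the coupling of Section IV and monotone convergence, $\zeta_j$ increases to its counterpart $\zeta$ for the constant success probability $\gamma$.

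In the latter queue, the number of grants is the total progeny of a subcritical branching process with offspring generating function $z\mapsto e^{L(\alpha(z-1))}$. Hence $\zeta$ is the least positive root of $z=e^{\theta+L(\alpha(z-1))}$, namely $\zeta=1+s_1/\alpha$. Set $h(x)=f(x)\zeta^{-x}$. Since $1<\zeta_1\le\zeta_2\le\cdots$, the function $f$ is increasing and satisfies $f(x+i)\ge f(x)f(i)$.

In both cases $h(x+1)/h(x)\to1$. Also $h(x)=e^{o(M)}$ uniformly over those $x\le M$ for which $h(x)>0$, and these include all $2\le x\le M$. Put
$$\Phi=h(x)e^{-MW(\xi,\eta)}.$$

*Step 3: growth under every action.* Let $\Phi'$ be the value of $\Phi$ after one slot. We claim that there is $\beta>0$ such that, for large $M$,
$$\mathbb E(\Phi'/\Phi)^{1+\varepsilon}\ge1+\beta\tag{18}$$
for every allowed action and every state with $\xi<v-\delta$ and $\Phi>0$.

Otherwise, the expectation is at most $1+o(1)$ along some sequence with $M\to\infty$. Pass to a subsequence on which the action is fixed, $(\xi,\eta)$ converges, and $x$ is either constant or tends to infinity. Write $\xi$, $s$, and $\alpha=\alpha(\xi)$ for the limiting values. By (1) and (15), $\Phi'/\Phi$ converges in law to
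$$Z=r\,(1+s/\alpha)^A\exp\{-L(s)B-\mathbf 1_{\mathsf D}\psi_\alpha(s)/c\},$$
where $A$ is Poisson with mean $a(\xi)\ge\alpha$. If $x$ is constant, then $r=h(x+A-B)/h(x)$, and $\xi=\eta$ in the limit. If $x\to\infty$, then $r=1$, and $B$ has mean $\gamma$ under $\mathsf R$. We check that $\mathbb EZ\ge1$ in every case.

(i) Suppose that $x\to\infty$. Under $\mathsf R$, the bound follows from (6). Under $\mathsf D$ or $\mathsf S$, Lemma 1 gives $\mathbb EZ\ge e^{s-\psi_\alpha(s)/c}\ge1$.

(ii) Suppose that $x\ge2$ is constant, in Case A. Under $\mathsf D$ or $\mathsf S$ we have $r\ge1$, and the preceding bound applies. Under $\mathsf R$, the density of Bernoulli$(\gamma_x)$ with respect to Bernoulli$(\gamma)$ is at least
$$\frac{1-\gamma_x}{1-\gamma}\ge\frac{x-1}{x}.$$
This is immediate for $x=2$, and follows from $\gamma_x\le\gamma x/(x-1)$ for $x\ge3$. Apply Jensen's inequality to the convex function $h$ under the density described after (6). By (17),
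$$\mathbb EZ\ge\frac{x-1}{x}\left(1+\frac1{d(x-1)}\right)^d\ge1.$$

(iii) Suppose that $x$ is constant, in Case B. Then $s=s_1$, and
$$Z=\frac{f(x+A-B)}{f(x)}\,e^{\theta B-\theta\mathbf 1_{\mathsf D}/c}.$$
Since $f$ is increasing, we may lower the mean of $A$ to $\alpha$. Under $\mathsf R$, the first-step equation for $f$ then gives mean one. Under $\mathsf D$ or $\mathsf S$, the mean is at least
$$e^{-\theta/c}\,\mathbb Ef(A)=\mathbb Ee^{\theta(K_\alpha-1/c)}>1,$$
because $\theta>q(\alpha)$.

In each case $Z$ is unbounded as a function of $A$, so it is not constant. Strict convexity gives $\mathbb EZ^{1+\varepsilon}>1$. This contradicts Fatou's lemma and proves (18).

*Step 4: the hitting probability.* Two forced slots give $x\ge2$ and $\xi\ge u$, unless the target has already been reached. Restart time there, and let $T$ be the first time with $\xi\ge v-\delta$. We may assume $T>0$. By (16), $\Phi_0\ge e^{-M(\Lambda+o(1))}$. Up to time $T$ we have $\eta\le v$, and so $\Phi\le\Phi_{\max}=e^{M(L(s_0)+o(1))}$.

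By (18), $(1+\beta)^{-t}\Phi_t^{1+\varepsilon}$ stopped at $T$ is a submartingale. Therefore
$$\mathbb P(T\le M^2)\ge(\Phi_0/\Phi_{\max})^{1+\varepsilon}-(1+\beta)^{-M^2}.$$
At most $\lceil\delta M\rceil$ further forced slots give $n\ge vM$. The total probability is at least
$$b^{\delta M+3}\exp\{-(1+\varepsilon)M(\Lambda+L(s_0)+o(1))\}.$$
Since $\varepsilon$, $\delta$, and $s_0$ can be arbitrarily small, the lemma follows. ∎

**Corollary 1.** *Fix an integer $j\ge0$. For every $N$, every policy, and every initial state, the mean time to reach $n\ge\kappa M+j$ is at most $e^{M(U(\kappa)+o(1))}$.*

*Proof.* Choose a nearly optimal partition in (7). Subdivide each interval on which $Q$ is used until the right Riemann sum of the monotone function $q(a(\cdot))$ is close to its integral. Apply Lemma 6 to the intervals in turn, and then use $j$ forced slots. From any state, the target is reached within $CM^2$ slots with probability at least $e^{-M(U(\kappa)+\varepsilon)}$, for any fixed $\varepsilon>0$ and large $M$. Repeating this attempt gives the bound on the mean. ∎

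## VII. Steady-State Analysis for Average Peak AoII

### A. Proof of Theorem 1(a)

Choose $\kappa$ with $\limsup N/M<\kappa<\kappa_c$. For large $M$, every policy with constraint $N$ is also a policy with constraint $N'=\lceil\kappa M\rceil$. Since $U(\kappa)<V(\kappa)$, we have $U(\kappa)<V_{\gamma_k}(\kappa)$ for all large $k$. Fix such a $k$, and consider the disjoint sets
$$\mathcal F=\{x<k\},\qquad \mathcal G=\{n\ge N'+k+1\}.$$

Take a recurrent class of any stationary policy. If it avoids $\mathcal F$, then $\mathbb P(x<k)=0$. Otherwise, divide time into alternating passages from $\mathcal F$ to $\mathcal G$ and from $\mathcal G$ to $\mathcal F$. All visits to $\mathcal F$ belong to passages of the first kind. Corollary 1 bounds their mean length from above, and Lemma 4 bounds the mean length of the others from below. The ergodic theorem gives
$$\mathbb P(x<k)\le e^{-M(V_{\gamma_k}(\kappa)-U(\kappa)-o(1))}\to0.\tag{19}$$

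By (3),
$$\nu\le\gamma_k\mathbb P(\mathsf R)+\mathbb P(x<k)\le\gamma_k(1-c\nu)+o(1).$$
Letting $M\to\infty$ and then $k\to\infty$ shows that $\nu\le\lambda_0+o(1)$, uniformly over policies. Under RF, (4) and (19) give $\nu\ge\lambda_0-o(1)$. The claim follows from (2) and $Mp\to\lambda$. ∎

### B. Proof of Theorem 1(b)

Choose $\kappa\in(\kappa_c,\rho)$ with $\kappa<\liminf N/M$, and use RF. The arrivals in each slot are dominated by a Poisson$(\lambda)$ variable. Until $y$ reaches $N$, the durations and arrival counts of successive rounds are therefore dominated by independent copies $(T^{(i)},K^{(i)})$ of $(T_\lambda,K_\lambda)$. Since $\lambda<\lambda_1$, the random walk
$$S_j=\sum_{i\le j}\big(cK^{(i)}-1\big)$$
has negative drift, and its steps have exponential tails.

We first bound the time needed to empty the system. From a state $(0,w)$, a run of $c$ slots without arrivals has probability at least $e^{-c\lambda}$ and leaves $w\le c(N-1)$. With a fixed positive probability, the subsequent walk never exceeds zero. By the law of large numbers, with probability tending to one it falls to $-cM$ within rounds of total duration at most $CM$. On the intersection of these events, $y$ stays below $N$ and the system reaches $(0,0)$.

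Thus every visit to $x=0$ leads to $(0,0)$ within $CM$ slots with probability bounded away from zero. By Lemma 3 and repeated attempts, the mean time to reach $(0,0)$ from any state is at most $e^{M(V(\kappa)+o(1))}$.

Now start from $(0,0)$. Let $\tau$ be the first return time, and let $\tau'$ be the smaller of $\tau$ and the first time with $y=N$. Let $j^*$ be the first index with $S_j=-1$, and put $T^*=\sum_{i\le j^*}T^{(i)}$. Since $j^*$ and the $T^{(i)}$ have exponential tails, $\mathbb E(T^*)^2<\infty$. The domination gives $\tau'\le T^*$. Since $K^{(i)}\le T^{(i)}$, it also gives $n_t\le T^*$ for $t<\tau'$.

By the renewal reward theorem, $\mathbb E\tau\ge1$, and Lemma 5,
$$\bar n\le\mathbb E\sum_{t<\tau}n_t\le\mathbb E(T^*)^2+Me^{-M(U(\kappa)-V(\kappa)-o(1))}.$$
The last term tends to zero because $\kappa>\kappa_c$. Hence $\bar n=O(1)$, $\nu\to\lambda$, and $\ell=O(1)$. ∎

## VIII. Numerical Results

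We evaluate the formulas for $c=3$, the main packet size in [1]. These values are approximations and are not used in the proofs. The balance equations of the open queue give $\lambda_1\approx0.2365$, compared with $\lambda_0\approx0.1749$. Reserving ahead therefore extends the range of loads with bounded peak AoII by about 35%.

For $\lambda=0.2$, one of the loads examined in [1], we have $\rho\approx0.126$. Here a single long round is the cheapest route to congestion, so $U(\kappa)=J(0,\kappa)$ in the relevant range. Equation (10) gives $\kappa_c\approx0.05$. A transmission queue for slightly more than 5% of the nodes thus keeps the average peak AoII bounded. Below the threshold, it grows as about $0.72M$.

The common exponent at this threshold is only about $0.006$. We therefore expect the transition to look sharp only when $M$ is in the thousands.

## IX. Conclusion

We have determined the transmission queue length needed for bounded average peak AoII in reservation Aloha with known backlog, freshest-packet buffers, and whole-slot allocation. For $c\ge3$ and $\lambda_0<\lambda<\lambda_1$, it is asymptotically the fraction $\kappa_c$ of the population at which the onset and recovery exponents agree. The reservation-first policy attains this threshold without knowing $\lambda$ or $M$.

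We have not treated the boundary cases $\lambda\in\{\lambda_0,\lambda_1\}$ and $N/M\to\kappa_c$, packet sizes $c\le2$, or fractional bandwidth. The variant of [1] in which one grant carries all packets of a node also remains open, since its service times grow with congestion.

## Appendix A: Proof of Lemma 1

Let $\pi$ be the stationary law of the open queue of rate $a$. Wald's identity gives $\mathbb EK_a=a/\pi_0$. The balance equation at zero gives $\pi_1=\pi_0(e^a-1)$. Flow balance gives $a\le1-\pi_0$ and
$$a\le\pi_1+\tfrac12(1-\pi_0-\pi_1)=\tfrac12\big(1-\pi_0(2-e^a)\big).$$
Therefore
$$\mathbb EK_a\ge\max\left\{\frac{a}{1-a},\ \frac{a(2-e^a)}{1-2a}\right\}.$$
The first bound equals $1/c$ at $a=1/(c+1)$, and the second exceeds $1/3$ at $a=0.24$. On the other hand, $\mathbb EK_{\lambda_0}<\lambda_0/(1-e\lambda_0)=1/c$. Hence $\lambda_1$ exists, is unique, and satisfies
$$\lambda_0<\lambda_1\le\min\{0.24,\ 1/(c+1)\}.$$

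We next check that $\lambda_1+\bar s<\gamma$. For $c=3$, we have $\bar s<0.119$, so the sum is below $0.359$. For $c\ge4$, we have $\lambda_0\ge0.7/(c+1)$, so $\bar s\le0.226-0.42/(c+1)$ and the sum is at most $0.342$.

Since $e^{-L(s)}\ge1-es$,
$$e^{\psi_a(s)}\ge(1+s/a)(1-es)=1+\frac{es}{a}(\gamma-a-s)>1.$$
Jensen's inequality gives $L(s)\ge es$, so $\psi_a(s)\le s(1/a-e)\le cs$. Finally,
$$1/L'(\bar s)<\gamma-(1-\gamma)\bar s=\lambda_0+\bar s\le a+\bar s,$$
which is equivalent to $\psi_a'(\bar s)<0$. ∎

## Appendix B: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* First let $\lambda<\lambda_0$, and use RF. Whenever $\Psi=w+(c+e)x$ is positive, its drift is at most $(c+e)\lambda-1<0$. Its increments have bounded second moments. Stationarity of $\Psi^2$ gives $\mathbb E\Psi\le C$. Since $n\le\Psi$, we obtain $\ell=O(1)$.

Now let $\lambda>\lambda_1$. By (4), RF satisfies $\ell\le(c+e)M$. For the lower bound, let $F(x)$ be the mean number of grants needed to empty the open queue of rate $\lambda_1$ from $x$. By the coupling of Section IV, the increments of $F$ are nondecreasing and lie in $[1,1/(1-e\lambda_1)]$.

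With Poisson$(\lambda_1)$ arrivals, $w/c+F(x)$ has drift zero under $\mathsf R$. Under $\mathsf D$ or $\mathsf S$, its drift is at least
$$\mathbb EF(A)-1/c=\mathbb EK_{\lambda_1}-1/c=0.$$

Choose $\delta>0$ with $\lambda(1-\delta)>\lambda_1$. The actual arrivals can be coupled to a Poisson variable of mean $\lambda(1-n/M)$ with mean absolute difference $O(1/M)$. Each additional arrival raises $F$ by at least one. For $n\le\delta M$, the actual drift under every action is therefore at least $\lambda(1-\delta)-\lambda_1-O(1/M)$. Elsewhere it is at least $-C$.

The stationary mean drift is zero, so $\mathbb P(n>\delta M)$ is bounded away from zero. Thus $\ell\ge\bar n/\lambda=\Omega(M)$. ∎

*Proof of Proposition 2.* We have $q_0\kappa\le U(\kappa)\le q(\lambda_0)\kappa$, and $q_0$ stays bounded away from zero as $\lambda\downarrow\lambda_0$.

The logarithm of the bracket in (9) extends smoothly to $z=0$, where it equals $\log((1-\kappa)/(1-\rho))$. As $\rho,z\to0$, its derivative in $z$ tends to $-\lambda_0^2\,\mathbb E(c+\sigma)^2/2<0$, uniformly for $0\le\kappa\le\rho$. Since it is positive only on an initial interval, $V(\kappa)=\Theta((\rho-\kappa)^2)$.

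Equation (10) gives $\kappa_c=\Theta((\rho-\kappa_c)^2)$, and hence $\kappa_c=\Theta(\rho^2)$. ∎
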